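# Exact Top-k Categorization at Scale: The Cost of Names without Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Categorization call reads a bounded number of rows and names their most prominent categories. The existing analysis of large-scale Categorization assumes that calls also return exact counts, and that category frequencies are well separated. We ask how many calls are needed to recover the global top-$k$ without these assumptions. Plans may be adaptive and randomized, and may overlap, repeat, and pad their chunks. Consider $N$ rows, $C$ categories, calls of $n$ rows, and lists of length $r$, with $C\le n^{1-\gamma}$ for a fixed $\gamma>0$ and $N\ge100nC\log C$. With counts, the answer is $\Theta(NC/(nr))$. With names alone, it is

$$\Theta\!\left(\frac{N\log n}{n}\left(\frac{C}{s\log C+r\log(r+1)}+\frac1{\log(k+1)}\right)\right),\qquad s=\max(r-k+1,0),$$

for every $k$ and $r$. For fixed $k$, the cost drops by a factor of order $\log C$ exactly at $r=k$, and stops improving near $r=C/\log C$. The lower bounds follow from an inequality relating how often a row affects an adaptive plan to how much the plan learns about it.

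## 1 Introduction

Many analytical requests ask for the most common themes in a text column. An engineer may want the five most frequent defects in a large table of bug reports. Xie et al. (2026) serve such requests with two operations. *Tagging* returns one label per row, and *Categorization* returns a short list of categories. When a table exceeds the model's context, their system shuffles the rows, keeps $r\ge k$ categories per chunk, and consolidates the lists. They prove that an idealized version preserves the top-$k$ when frequency gaps are large enough.

That guarantee leaves two challenges. The first is the output contract. The proof adds up exact local counts, but Categorization returns only names and descriptions, ordered by prominence. The second is the plan. One pass over disjoint chunks is only one option, since an agent that writes code can revisit rows and choose each call from earlier answers. It is not clear how much this freedom can compensate for missing counts or small gaps.

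To address both, we determine the number of calls used by the best plan for the exact top-$k$. Our contributions are:

**1. Tight call complexity.** We give matching bounds, with and without counts, simultaneously in $N$, $n$, $C$, $r$, and $k$. They identify the value of counts and the useful range of the retention budget $r$.

**2. Optimal plans.** We combine a small pilot with two searches that recover exact counts from ordered names.

**3. An exposure inequality.** We show that if a bit often changes the path of an adaptive threshold tree, then either the answers involving it carry much information or the final transcript is biased on it.

## 2 Related Work

### 2.1 Merging Local Top-k Lists

The closest model is that of Xie et al. (2026), whose result is a sufficient condition for one particular plan. Threshold algorithms (Fagin et al., 2003), multi-round protocols (Cao and Wang, 2004), and sampling methods (Hübschle-Schneider et al., 2015) also compute top-$k$ answers from partial information. They assume access to numerical scores or counts. Here the plan chooses the chunks and may receive only an ordering.

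### 2.2 Majority and Plurality Queries

For two categories, Eppstein and Hirschberg (2016) find a majority item with $O(N/n+n)$ count queries on $n$ items. For adaptive threshold queries, Posobin (2017) gives an $O((N/n)\log n)$ upper bound and an $\lceil N/n\rceil$ lower bound. Lecomte et al. (2022) prove an $\Omega((N/n)\log n)$ lower bound for arbitrary one-bit queries that are fixed in advance, when $n\le N^{1-\epsilon}$. Gerbner et al. (2013) and Chang et al. (2018) study plurality problems with other answers and goals.

Our two-category case matches Posobin's upper bound. Our subject is the dependence on the vocabulary, the list length, and the target rank, which these results do not address.

### 2.3 Proof Techniques

Lecomte et al. showed, for nonadaptive computation, that a rarely queried variable must be partly revealed. Our exposure inequality is an adaptive counterpart for threshold queries, and it ends with the same entropy step. Bounding influence by the bias at the leaves of a tree follows O'Donnell and Servedio (2007). Summing information over groups of categories follows the direct-sum method of Bar-Yossef et al. (2004). One of our searches is a descending-price auction.

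## 3 Categorization Calls and Their Composition

**Tables.** A table has at most $N$ rows. Row $i$ has a hidden category $x_i$ in a known taxonomy $[C]$, and $p_c$ is the frequency of category $c$. We assume only that the set $T_k$ of the $k$ most frequent categories is unique. The gap may be a single row.

**Calls.** A call contains at most $n$ rows in total. It may include any table rows, with repetition. It may also include *ballast*, meaning rows written by the plan whose categories it knows. A ballast row belongs either to a category in $[C]$ or to a *marker*, an extra category absent from the table.

Let $A(c)$ be the number of rows of $c$ in the call. Categories and markers with $A(c)>0$ are sorted by decreasing count. Ties follow a fixed order in which markers come last. A **name call** returns the first $r$ entries. A **count call** also returns their counts. A call on a single row reveals its category.

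**Plans.** A plan chooses calls adaptively and may use randomness. Let $Q_{\rm name}$ and $Q_{\rm count}$ be the least worst-case numbers of calls with which a plan returns $T_k$ with probability at least $2/3$ on every table. We write $\log$ for the base-two logarithm.

## 4 Exact Large-Scale Categorization

### 4.1 Call Complexity

Let $s=\max(r-k+1,0)$. This is the number of list positions left after $k-1$ dominant categories have taken theirs.

**Theorem 1 (Exact top-$k$ recovery).** *Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large. Suppose $2\le C\le n^{1-\gamma}$, $N\ge100nC\log C$, $1\le k<C$, and $1\le r\le C$. Then*

$$Q_{\rm count}=\Theta\!\left(\frac Nn\cdot\frac Cr\right),$$

$$Q_{\rm name}=\Theta\!\left(\frac{N\log n}{n}\left(\frac{C}{s\log C+r\log(r+1)}+\frac1{\log(k+1)}\right)\right).$$

*All constants depend only on $\gamma$.*

Appendix A proves the upper bounds. Appendices B and C prove the lower bounds.

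### 4.2 Planning an Exact Request

A pilot separates certain winners and certain losers from the remaining contenders. The plan then finds every contender's count in every chunk.

A *ruler search* uses ballast to lift several contenders and a ladder of markers onto the list. Each call yields about $r\log r$ bits. An *auction search* lifts all contenders and lowers one marker past them. Each call yields about $s\log C$ bits. The context limit restricts the height of the ladder when contenders are frequent, which produces the term $1/\log(k+1)$.

### 4.3 Why Overlap and Adaptivity Cannot Do Better

On a nearly tied table, a constant fraction of the rows must be able to change the plan's answers. A plan with few calls also learns very little about a typical row. The exposure inequality reconciles these facts only if the answers concerning that row's category, in calls containing the row, carry $\Omega(\log n)$ bits. Since the plan cannot identify most rows' categories, it cannot direct this information to the right rows. Counting the information available per call gives the bounds.

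## 5 Consequences

**What do counts provide?** The ratio $Q_{\rm name}/Q_{\rm count}$ is always $\Omega(\log n/\log C)$ and $O(\log n)$. Both extremes occur when $k=1$, at $r=1$ and $r=C$ respectively.

**Which retention budgets are useful?** For fixed $k$, Theorem 1 gives three regimes. Entries show calls per $n$ table rows, up to constants.

| Budget | Names | Counts |
|---|---|---|
| $r<k$ | $C\log n$ | $C$ |
| $k\le r\le C/\log C$ | $\dfrac{C\log n}{r\log C}$ | $C/r$ |
| $r\ge\max(k,\,C/\log C)$ | $\log n$ | $C/r$ |

The convention $r\ge k$ therefore marks a real threshold for names, although not for counts. Once $r$ exceeds $C/\log C$, even a complete ranking saves only a constant factor.

**Can Categorization replace Tagging?** Tagging finds $T_k$ in $\lceil N/n\rceil$ calls by returning $N$ labels. Name calls match that call count, up to a constant, if and only if $r=\Omega(C)$ and $k=n^{\Omega(1)}$.

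## 6 Discussion, Limitations, and Conclusion

The analysis assumes fixed labels, a known taxonomy, and exact local ordering. It does not model synonyms or semantic errors. The lower bounds cover calls that rank categories, and do not cover prompts that request other computations.

The hard tables have gaps of one or two rows, so larger gaps may allow cheaper plans. Our plans process chunks in parallel but make sequential calls within each chunk. We have not optimized constants and report no experiments.

Within this model, ordered names suffice for exact top-$k$ recovery, and Theorem 1 determines their cost for every list length and target rank.

## Appendix A. Optimal Plans

### A.1 Count calls

Split the table into chunks of at most $h=\lfloor n/4\rfloor$ rows, and put $f=\lceil r/2\rceil$. For a batch of at most $f$ categories, add $\lfloor h/f\rfloor+1$ ballast rows to each. Fewer than $f$ other categories reach this count, so the whole batch appears in the first $2f-1\le r$ positions. The call has at most $2h+f\le n$ rows. Thus $\lceil C/f\rceil$ calls recover a chunk's histogram.

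### A.2 The pilot

For name calls, first sample $\lceil136C\ln(20C)\rceil$ rows with replacement and read each separately. By Bernstein's inequality, with probability at least $9/10$, all empirical frequencies satisfy $|\hat p_c-p_c|\le\frac18\max(p_c,1/C)$. Assume this event. It implies

$$|\hat p_c-p_c|\le\tfrac17\max(\hat p_c,1/C).$$

Let $\hat p_*$ be the $k$-th largest estimate, and define

$$\rho=\max(\hat p_*,1/C),\qquad H=\{c:\hat p_c>2\rho\},\qquad U=\{c\notin H:\hat p_c\ge\hat p_*-\rho/2\}.$$

Then $\rho\le1/k$, $|H|\le k-1$, and $p_c\le3\rho$ outside $H$. Also $|U|\le2/\rho$, because either $\rho=1/C$ or every member of $U$ has $\hat p_c\ge\rho/2$.

At least $C-k+1$ categories have $p_c\le8\rho/7$, while members of $H$ have $p_c>12\rho/7$. At least $k$ categories have $p_c\ge\hat p_*-\rho/7$, while those outside $H\cup U$ have $p_c<\hat p_*-5\rho/14$. Hence $H\subseteq T_k\subseteq H\cup U$, and it suffices to count the categories in $U$.

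### A.3 Searching one chunk

Shuffle the table into chunks of at most $h=\lfloor n/80\rfloor$ rows. Put $\theta=\lceil18h\rho\rceil\le19h\rho$, and let $a_c$ denote a chunk's counts. The chunk is *regular* if $a_c<\theta$ for all $c\notin H$.

Each such count has mean at most $\theta/6$. The Chernoff bound, which also holds without replacement (Hoeffding, 1963), shows that a chunk is irregular with probability at most $C2^{-\theta}\le1/n$. Each search tests the part of regularity that it needs. If the test fails, we read the chunk row by row, which adds at most one call in expectation.

For every $c\in U$, maintain an integer interval $[l_c,l_c+D)$ containing $a_c$, initially $[0,\theta)$. A *phase* with fan-out $f\ge2$ replaces $D$ by $d=\lceil D/f\rceil$. After $O(\log n/\log f)$ phases, all counts are known.

Fix a level $\vartheta\ge\theta$. To *raise* $c$, add $\vartheta-l_c$ ballast rows to it. For each integer $t\ge0$ with $td<D$, *tick $t$* is a marker with $\vartheta+td$ rows. There are at most $f$ ticks, each with at most $2\vartheta$ rows. A raised category precedes tick $t$ exactly when $a_c-l_c\ge td$. Locating it among the ticks therefore completes its phase.

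**Ruler search.** Let

$$f=\min(\lfloor r/4\rfloor,\lfloor1/\rho\rfloor),\qquad \vartheta=\max(\theta,\lceil2h/r\rceil).$$

Suppose $f\ge2$. Each call includes the chunk, all ticks, and a batch of at most $f$ raised categories. At most $r/2$ unraised categories reach $\vartheta$, so the batch and all ticks are listed. The ballast has at most $3f\vartheta\le57h$ rows. One initial call per batch, with a single marker of size $\vartheta+\theta$, tests that $a_c<\theta$.

The cost is $O(\lceil|U|/f\rceil\log n/\log f)$. If $f=\lfloor1/\rho\rfloor$, then $f\ge k$ and $|U|\le4f$. Otherwise $f=\lfloor r/4\rfloor$. In both cases the cost is

$$O\!\left(\frac{C\log n}{r\log(r+1)}+\frac{\log n}{\log(k+1)}\right).\tag{1}$$

If $f\le1$, then either $r<8$, or $k=1$ and $|U|<4$. In this case use binary search on each count. After adding $h+1$ rows to $c$ and a marker of size $h+1+t$, category $c$ comes first exactly when $a_c\ge t$. The cost $O(|U|\log n)$ again satisfies (1).

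**Auction search.** Suppose $1\le s\le\sqrt C$. Let $f=\lceil C/s\rceil$ and $\vartheta=\theta$. First add a marker of size $\theta$. Since $r>|H|$, the list has an entry outside $H$. The first such entry is the marker exactly when the chunk is regular.

In each phase, visit the ticks in decreasing order. Each call includes the chunk, the current tick, and all unresolved members of $U$, raised. Any raised category seen to precede the tick is resolved, since it did not precede the previous tick. Move to the next tick once the current one is listed.

Only raised categories and members of $H$ can precede a tick. A call that omits the tick therefore resolves at least $s$ categories. A phase takes at most $f+|U|/s\le2f$ calls, each with at most $(|U|+2)\theta\le76h$ ballast rows. Since $f\ge\sqrt C$, the cost is

$$O\!\left(\frac{C\log n}{s\log C}\right).\tag{2}$$

**Total cost.** If $s=0$ or $s>\sqrt C$, then $s\log C\le2r\log(r+1)$, and (1) suffices. Otherwise use the cheaper of (1) and (2). There are $O(N/n)$ chunks. The pilot costs $O(C\log C)=O(N/n)$, which the claimed bound absorbs. Stopping at ten times the bound on expected cost gives total error at most $1/5$. This proves the upper bounds. ∎

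## Appendix B. The Exposure Inequality

An *interval tree* is a finite decision tree on $z\in\{-1,1\}^M$. Each internal node evaluates a linear form in $z$ and branches according to a partition of its values into intervals. Edges have nonnegative lengths, with $\sum e^{-\text{length}}\le1$ over the edges leaving each node.

Let $T$ be the leaf reached and $W$ the length of its path. Let $W_i$ be the part of that length contributed by nodes whose form involves $z_i$. Bit $i$ is *pivotal* if flipping it changes the leaf.

**Theorem 2 (Exposure).** *For uniform $z$ and every $i$,*

$$\mathbb E\big[\mathbf 1\{i\text{ pivotal}\}\,e^{-W_i}\big]\le\mathbb E\,\big|\mathbb E[z_i\mid T]\big|.$$

*The sum of either side over $i$ is at most $\sqrt{2M\,\mathbb EW}$.*

**Proof.** Fix $i$, and call $z$ with bit $i$ flipped the *neighbor* of $z$. Let $L_v$ be the set of inputs reaching node $v$. Define

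$$\beta(v)=\Pr(z\in L_v,\ \text{its neighbor}\notin L_v),\qquad\delta(v)=\mathbb E[z_i\mathbf 1_{L_v}].$$

Suppose the form at $v$ involves $z_i$. By symmetry, take its coefficient to be positive. Order the children $v_1,v_2,\ldots$ by their intervals. We claim that

$$\beta(v_a)\le\beta(v)+\sum_{b\ne a}|\delta(v_b)|.\tag{3}$$

For $S\subseteq L_v$, let $\operatorname{out}(S)$ be the mass of points of $S$ whose neighbors lie outside $L_v$. Put $S^+=\bigcup_{b>a}L_{v_b}$, and let $\tau^+$ be the mass of points of $L_{v_a}$ with neighbors in $S^+$.

In $\mathbb E[z_i\mathbf 1_{S^+}]$, neighboring points that both lie in $S^+$ cancel. Points with a neighbor in $L_v\setminus S^+$ have $z_i=1$, and their mass is at least $\tau^+$. The remaining points contribute at least $-\operatorname{out}(S^+)$. Hence

$$\tau^+\le\operatorname{out}(S^+)+\sum_{b>a}|\delta(v_b)|.$$

The same bound holds for the corresponding mass $\tau^-$ and the children below $a$. Since $\beta(v_a)=\operatorname{out}(L_{v_a})+\tau^++\tau^-$ and $\operatorname{out}(L_v)=\beta(v)$, we obtain (3).

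Let $\kappa_a=e^{-\text{length}(v\to v_a)}$. As $\sum_a\kappa_a\le1$, inequality (3) gives

$$\sum_a\kappa_a\beta(v_a)\le\beta(v)+\sum_b(1-\kappa_b)|\delta(v_b)|.$$

Let $\pi(v)$ be $e^{-W_i}$ computed along the path to $v$. Multiplying by $\pi(v)$ yields

$$\sum_a\pi(v_a)\beta(v_a)\le\pi(v)\beta(v)+\sum_b\big(\pi(v)-\pi(v_b)\big)|\delta(v_b)|.\tag{4}$$

This also holds when the form omits $z_i$, because then $\pi$ is unchanged and $\sum_a\beta(v_a)=\beta(v)$.

Sum (4) over internal nodes, using $\beta(\text{root})=0$. Bound each $|\delta(v_b)|$ by the sum of $|\delta|$ over the leaves below $v_b$. The decrements of $\pi$ along any path total at most one, so

$$\sum_{\text{leaves }v}\pi(v)\beta(v)\le\sum_{\text{leaves }v}|\delta(v)|.$$

This is the first assertion.

For the second, Pinsker's inequality and independence of the bits give

$$\sum_i\mathbb E\big(\mathbb E[z_i\mid T]\big)^2\le2\sum_iI(z_i;T)\le2I(z;T)=2H(T),$$

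with information measured in nats. The values $e^{-W}$ sum to at most one over the leaves, so $H(T)\le\mathbb EW$. Cauchy–Schwarz finishes the proof. ∎

## Appendix C. Lower Bounds

### C.1 Hard tables

Choose $0\le j\le\min(k-1,C/8)$ and put $k'=k-j$. There are $u$ *light* categories, of one of two types, with $M=\lfloor N/(3u)\rfloor$.

- **Type A:** $u=C-j$. Of these, $k'-1$ have $M+1$ rows, and the rest are tied at $M$ rows.
- **Type B:** $u=k'+1$. All are tied at $M$ rows.

There are also $j$ *heavy* categories with $\lceil uM/j\rceil$ rows each. Any other categories are empty.

The **wide instance** uses type A if $k'\le(C-j)/2$, and type B otherwise. It has $u\ge7C/16\ge3j$, so heavy categories have at least $3M$ rows. The **narrow instance** uses type B with $j=0$.

Pair the tied categories into $G$ groups, leaving out at most one. Call the paired categories, and their rows, *contested*. In both instances, $2G\ge u/2$, $M\ge24n$, and $GM\ge N/16$. The table has between $uM$ and $3uM\le N$ rows. Thus contested categories have frequency at most $1/u$, and heavy categories have frequency at least $1/(3j)$.

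Let $x$ be a uniform arrangement of these labels. Within each group, match the rows of the two categories uniformly at random, and call matched rows *twins*. The *frame* consists of the uncontested labels, the unordered twin pairs, and the group of each pair. Given the frame, the orientations of the $GM$ pairs are independent fair bits. The plan does not see the frame.

Choose a uniform contested row $i$, and obtain $y$ from $x$ by changing only that row to the other category of its group. Then $y$ has a unique top-$k$. In type A, the category gaining a row enters it. In type B, the category losing a row leaves it. Given $x$, the $2G$ possible top-$k$ sets are distinct and equally likely.

Consider a successful plan that is stopped after $m$ calls on every input. Fix its randomness so that it succeeds on $y$ with probability at least $2/3$.

**Lemma 1.** *The expected number of twin pairs whose swap changes the answer sequence on $x$ is at least $GM/8$.*

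**Proof.** The output on $x$ is correct for $y$ with probability at most $1/2$. The two runs therefore differ with probability at least $1/6$.

Their first differing call is determined by $(x,i)$. Given $(x,i)$, the twin of $i$ is uniform among $M$ rows, so it lies in that call with probability at most $n/M\le1/24$. If it does not, the call has the same answer on $y$ as on the swapped table. The swapped table then cannot reproduce the run on $x$. This happens with probability at least $1/6-1/24=1/8$. ∎

### C.2 Many rows must be exposed

Put

$$Z=Nn^{-\gamma/2},\qquad\omega=\tfrac{\gamma}{10}\ln n.$$

Each lower bound is proved by contradiction from an assumption that implies $mr\le NC\log n/n$. We may therefore use $mr\log^2n=O(Z)$. The order of the markers is fixed by each call, so there are at most $((C+2)(n+1))^{mr}=e^{O(Z)}$ answer sequences.

In a name call, a category's *symbol* is its position, or "unlisted". In a count call, it is its reported count, or "unlisted". A *code* assigns weights totaling at most one to each contested category's symbols. The weights may depend on the call and the frame.

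Let $\ell_q(a)$ be minus the natural logarithm of the weight of $a$'s symbol in call $q$. Writing $a'$ for the other category in $a$'s group, define

$$\lambda_q=\sum_{a\text{ contested}}\ell_q(a),\qquad W(i,a)=\sum_{q\text{ containing }i}\big(\ell_q(a)+\ell_q(a')\big).$$

A contested row is *exposed* if $W(i,x_i)>\omega$.

**Lemma 2.** *If $\sum_q\lambda_q=O(Z)$ on every run, the expected number of exposed rows is at least $N/200$.*

**Proof.** Fix the frame and all bits outside one group $\{a,a'\}$. In each call, $A(a)+A(a')$ and all other counts are then fixed, while $A(a)$ is an affine function of the remaining $M$ bits. Each answer is defined by linear equalities and inequalities in the counts, so it corresponds to an interval of values of $A(a)$. The plan is therefore an interval tree.

The two symbols determine the answer, because all other counts are fixed. Hence $\ell_q(a)+\ell_q(a')$ is a valid edge length. A pair's bit occurs in a form only if the call contains one of its rows. If neither row is exposed, the bit's length in Theorem 2 is at most $2\omega$.

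Apply Theorem 2, average over the conditioning, and sum over groups by Cauchy–Schwarz. The expected number of pivotal pairs with no exposed row is at most

$$e^{2\omega}\sqrt{2GM\;\mathbb E\sum_q\lambda_q}=O\big(Nn^{\gamma/5-\gamma/4}\big)=o(N).$$

By Lemma 1, the expected number of pivotal pairs is at least $N/128$. The claim follows. ∎

### C.3 A plan cannot target categories

For a set $\Lambda$ of row–category pairs, define

$$\operatorname{hit}(\Lambda)=|\{i:(i,x_i)\in\Lambda\}|,\qquad\mu(\Lambda)=\sum_{(i,c)\in\Lambda}p_c.$$

**Lemma 3.** *For any fixed family of $e^{O(Z)}$ such sets, with probability at least $1-1/n$, every member satisfies*

$$\tfrac12\mu(\Lambda)-O(Z)\le\operatorname{hit}(\Lambda)\le2\mu(\Lambda)+O(Z).$$

**Proof.** First draw the labels independently from $p$. Then $\operatorname{hit}$ is a sum of independent indicators, so $\mathbb Ee^{\operatorname{hit}}\le e^{2\mu}$ and $\mathbb Ee^{-\operatorname{hit}}\le e^{-\mu/2}$. Each inequality, with slack $t$, fails with probability at most $e^{-t}$.

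The prescribed histogram is a most likely one, so its probability is at least $(N+1)^{-C}$. Conditioning on it gives the law of $x$. Since $C\ln(N+1)+\ln n=O(Z)$, a union bound proves the claim. ∎

**Lemma 4.** *Fix $J\le n^{\gamma/8}$ anchor categories, each of frequency at least $1/(3J)$. Every run has a set $X$ of rows with the following properties.*

1. *If call $q$ contains $h_q$ distinct table rows outside $X$, then every anchor has count at least $h_q/(12J)$ in that call.*
2. *The answers and one flag in $\{0,\ldots,C\}$ per call determine $X$.*
3. *With probability at least $1-1/n$, $|X|=o(N)$.*

**Proof.** Start with $X$ empty and scan the calls. Let $S$ be the current call's table rows outside $X$. If some anchor $c$ labels fewer than $|S|/(12J)$ of them, flag the call with $c$ and add $S$ to $X$. This gives the first two properties.

Let $\Lambda$ be the union of $S\times\{c\}$ over flagged calls. The sets $S$ are disjoint, so

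$$\mu(\Lambda)\ge\frac{|X|}{3J},\qquad\operatorname{hit}(\Lambda)\le\frac{|X|}{12J}.$$

The answers and flags determine $\Lambda$, so there are $e^{O(Z)}$ possibilities. Lemma 3 gives $|X|=O(JZ)=o(N)$. ∎

### C.4 The wide instance

Put $b=r\log n$ for count calls and $b=s\log C+r\log(r+1)$ for name calls. Suppose that

$$m\le\epsilon\,\frac{NC\log n}{nb}$$

for a small constant $\epsilon>0$. We construct a code and a set $X$ such that every call satisfies

$$\lambda_q=O(r\log n),\qquad h_q\lambda_q=O(nb).\tag{5}$$

As in Lemma 4, $h_q$ counts the call's distinct table rows outside $X$.

**Count calls.** Take $j=0$ and $X=\emptyset$. Give each count in $[n]$ weight $1/(2Cn)$, and give "unlisted" weight $1-1/(2C)$. Then $\lambda_q\le1+r\ln(2Cn)$, which proves (5).

**Name calls.** If $r+1\ge C^{\gamma/8}$, take $j=0$. Otherwise take $j=\min(k-1,r)$. In the latter case $r-j=s$ and $j\le\min(C/8,n^{\gamma/8})$.

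Each call will have a set $\mathcal L_q$ of *live* contested categories. Put $D=\max(r,|\mathcal L_q|)$ for a live category and $D=C$ for any other. Give each position weight $1/(2D)$, and give "unlisted" weight $1-r/(2D)\ge e^{-r/D}$. If $\nu_q$ contested categories are listed but not live, then

$$\lambda_q\le2r+r\ln\big(2\max(r,|\mathcal L_q|)\big)+\nu_q\ln(2C).\tag{6}$$

In particular, $\lambda_q=O(r\log C)$ always.

If $j=0$, take $X$ and all live sets empty. Either $s=r$ or $\log(r+1)=\Omega(\log C)$, so (5) holds.

If $j>0$, apply Lemma 4 with the heavy categories as anchors. Let $t_q$ be their least count in call $q$, so that $h_q\le12jt_q$. There are two cases.

- If $t_q<n/(12j\log n)$, take $\mathcal L_q=\emptyset$. Then $h_q<n/\log n$, so $h_q\lambda_q=O(nr)$.
- Otherwise, declare a contested category live when its group has total count at least $t_q$. All heavy categories precede every contested category that is not live, so $\nu_q\le r-j=s$. For $h_q>0$, we also have $|\mathcal L_q|\le2n/t_q\le24rn/h_q$. Since $h\log(n/h)=O(n)$ for $0<h\le n$, inequality (6) gives $h_q\lambda_q=O(nb)$.

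This proves (5). The live sets depend only on the call and the frame, as a code requires. Each has at most $24r\log n$ members.

**Counting exposed rows.** In either model, let

$$\Lambda=\{(i,a):i\notin X,\ a\text{ contested},\ W(i,a)>\omega\}.$$

By (5),

$$|\Lambda|\le\frac2\omega\sum_qh_q\lambda_q=O(\epsilon NC).$$

Contested frequencies are $O(1/C)$, so $\mu(\Lambda)=O(\epsilon N)$.

The answers, flags, and live sets determine $\Lambda$. They have $e^{O(mr\log^2n)}=e^{O(Z)}$ possible values. Every exposed row either lies in $X$ or is counted by $\operatorname{hit}(\Lambda)$. By Lemmas 3 and 4, the expected number of exposed rows is $O(\epsilon N)+o(N)$.

Since (5) also gives $\sum_q\lambda_q=O(Z)$, this contradicts Lemma 2 for small $\epsilon$. Therefore

$$m=\Omega\!\left(\frac{NC\log n}{nb}\right).\tag{7}$$

This is the lower bound for count calls and the first term for name calls.

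### C.5 The narrow instance

It remains to prove $Q_{\rm name}=\Omega\big(N\log n/(n\log(k+1))\big)$. If $k+1>n^{\gamma/8}$, this quantity is $O(N/n)$, and (7) implies it because $b=O(C\log n)$.

Otherwise, suppose that

$$m\le\epsilon\,\frac{N\log n}{n\log(k+1)}.$$

Use the narrow instance, with all $J=k+1$ nonempty categories as anchors. Give position $t$ weight $1/(2t(t+1))$, and give "unlisted" weight $1/2$. Then $\sum_q\lambda_q=O(mC\log n)=O(Z)$, so Lemma 2 applies.

A call has at most $n$ rows, so a listed category $a$ has position at most $n/A(a)$. When $h_q>0$, Lemma 4 bounds this by $12Jn/h_q$. Consequently,

$$\sum_{\substack{i\notin X\\ i\text{ contested}}}W(i,x_i)\le\sum_{q:\,h_q>0}O\!\left(h_q\log\frac{12Jn}{h_q}\right)=O\big(mn\log(k+1)\big)=O(\epsilon N\log n).$$

The expected number of exposed rows is again $O(\epsilon N)+o(N)$, contradicting Lemma 2 for small $\epsilon$.

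The larger of the two name-call lower bounds is at least half their sum. Together with Appendix A, this proves Theorem 1. ∎
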